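# A SHORT PROOF OF THE EQUIVALENCE OF LU'S AND NEWTON'S ITERATIONS FOR A NONSYMMETRIC ALGEBRAIC RICCATI EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riccati equation $XCX-XE-AX+B=0$ is studied when its $n\times n$ coefficients form a diagonal matrix minus a nonnegative matrix of rank one, and this is a nonsingular or a singular irreducible M-matrix. Bini, Iannazzo and Poloni proved that Lu's vector iteration produces the generators of the Newton iterates started from zero. A shorter proof is given: the two steps arise from one linear system, by eliminating either the vectors or the matrix. The absence of breakdown, which the original proof takes from the general convergence theory, is derived from a scalar identity. The same identity reduces a step to the Euclidean algorithm. In exact arithmetic, this recovers the cost of $O(n^2)$ operations (ops) per step, and gives $O(n\log^2 n)$ ops for a step of Lu's iteration if the FFT is used.

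**Key words.** nonsymmetric algebraic Riccati equation, Newton's iteration, Lu's iteration, M-matrix, Euclidean algorithm

**AMS subject classifications.** 15A24, 65F05, 65H10

## 1. Introduction

Let $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$ and $D=\operatorname{diag}(d_1,\dots,d_n)$ be real, and let $e,q,\widetilde e,\widetilde q\in\mathbb R^n$. Our subject is the nonsymmetric algebraic Riccati equation

$$\mathcal R(X):=XCX-XE-AX+B=0 \tag{1.1}$$

with coefficients

$$A=\Delta-\widetilde e q^T,\qquad B=\widetilde e e^T,\qquad C=\widetilde q q^T,\qquad E=D-\widetilde q e^T. \tag{1.2}$$

The usual assumption on the data is the following.

**(M)** The vectors $e,q,\widetilde e,\widetilde q$ are nonnegative, and

$$M=\begin{bmatrix}E&-C\\-B&A\end{bmatrix}=\begin{bmatrix}D&0\\0&\Delta\end{bmatrix}-\begin{bmatrix}\widetilde q\\ \widetilde e\end{bmatrix}\begin{bmatrix}e^T&q^T\end{bmatrix}$$

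is either a nonsingular M-matrix or a singular irreducible one.

The transport equation of J. Juang and W.-W. Lin [8] is of this kind, as C.-H. Guo showed in [5]. Newton's method for (1.1) was analyzed by C.-H. Guo and A. Laub [7] and by C.-H. Guo and N. Higham [6]. L.-Z. Lu reduced the transport equation to an equation in two vectors [11], and applied Newton's method to the reduced equation [10].

D. A. Bini, B. Iannazzo and F. Poloni [3, Theorem 5.1] proved under (M) that Lu's vectors are $X^{(k)}\widetilde q+\widetilde e$ and $X^{(k)T}q+e$, where $X^{(k)}$ are the Newton iterates started from zero. Theirs is the only proof known to us. It writes the Jacobian in Kronecker form, inverts it by the Sherman–Morrison–Woodbury formula, computes a projection of the residual, and matches the increments of the two methods. The inverses exist by the convergence theorem of [6], together with a lemma that carries the M-matrix property over to Lu's matrix. The same paper performs a step in $O(n^2)$ ops, by Gaussian elimination on a Cauchy-like Schur complement with a singular displacement operator.

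Here we compare the equations that define the two steps, without solving either. Both come from a single linear system (Lemma 4.1). This shows at once that their solutions correspond and that one is nonsingular exactly when the other is. The lemma and an immediate induction replace the computation in [3] as well as its auxiliary lemmas.

To be self-contained, we also prove that Newton's iteration does not break down. The arguments in [6, 7], and the unified treatment by F. Poloni [13], rely on the existence of the minimal solution and on a study of the Jacobian there. For the coefficients (1.2), it is enough to check that two real numbers stay positive. The identity used for this check also yields the complexity bound.

Several ingredients are known. Writing a Newton step in terms of the new iterate goes back to D. Kleinman [9]. Our formula (3.2) is essentially [3, (3.5)], where its connection with Lu's iteration is remarked on but is not used in the proof. Eliminating a bordered system in two orders is the classical idea behind the Sherman–Morrison–Woodbury formula, and the bordered matrix occurs in the conditioning analysis of [3, Section 7]. Induction on the sign of the residual is standard [7, 13]. Finally, our scalar identity is Newton's step for factoring a function, familiar in spectral factorization from G. Wilson [15], Z. Vostrý [14] and B. D. O. Anderson [1]. The function being factored is the secular function, whose zeros V. Mehrmann and H. Xu [12] use to solve the transport equation explicitly.

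Section 2 fixes the notation and recalls some elementary facts. Section 3 shows that Newton's iteration is well defined, and Section 4 proves the equivalence theorem. Section 5, which is not needed for that theorem, treats the cost of a step. Section 6 comments on the scope of the results.

## 2. Preliminaries

Inequalities between matrices are meant entrywise. We call

$$u_X=X\widetilde q+\widetilde e,\qquad v_X=X^Tq+e$$

the *generators* associated with $X\in\mathbb R^{n\times n}$. By (1.2),

$$\mathcal R(X)=u_Xv_X^T-\Delta X-XD. \tag{2.1}$$

Assumption (M) will be used only through the following conditions, in which $\sigma=q^T\Delta^{-1}\widetilde e$ and $\tau=e^TD^{-1}\widetilde q$:

$$e,q,\widetilde e,\widetilde q\geqslant0,\qquad \delta_i,d_i>0\ \text{ for all } i,\qquad \sigma<1,\quad \tau<1,\quad \sigma+\tau\leqslant1. \tag{2.2}$$

**Lemma 2.1.** *Assumption (M) implies (2.2).*

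*Proof.* An M-matrix of order at least two that is nonsingular or irreducible has a positive diagonal, and a nonsingular M-matrix has a positive determinant [2, Chapter 6]. Hence $\delta_i,d_i>0$, and

$$\det M=(1-\sigma-\tau)\det D\det\Delta.$$

If $M$ is nonsingular, then $\sigma+\tau<1$, with $\sigma,\tau\geqslant 0$. Otherwise $\sigma+\tau=1$ and $M$ is irreducible. The four vectors are then positive, since a zero entry would leave a row or a column of $M$ with no nonzero off-diagonal entry. Thus $\sigma,\tau>0$, and both are less than $1$. □

A *Z-matrix* is a real square matrix whose off-diagonal entries are nonpositive. The next fact is classical.

**Lemma 2.2.** *Let $F_1,F_2$ be Z-matrices whose eigenvalues have positive real parts. Then $F_1W+WF_2=N$ has a unique solution $W$ for each $N$, and $N\geqslant0$ implies $W\geqslant0$.*

*Proof.* One solution is $W=\int_0^\infty \exp(-tF_1)\,N\exp(-tF_2)\,dt$. The map $W\mapsto F_1W+WF_2$ is therefore onto, and so one-to-one. Both exponentials are nonnegative, because $sI-F_i\geqslant0$ for large $s$. □

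## 3. Newton's method

A Newton step for (1.1) takes $X$ to $Y=X+W$, where, by (2.1),

$$(\Delta-u_Xq^T)\,W+W\,(D-\widetilde q v_X^T)=\mathcal R(X). \tag{3.1}$$

As $\mathcal R$ is quadratic, the new residual is $\mathcal R(Y)=WCW$. Since $W\widetilde q=u_Y-u_X$ and $W^Tq=v_Y-v_X$, equation (3.1) is the same as

$$\Delta Y+YD=u_Yv_X^T+u_Xv_Y^T-u_Xv_X^T. \tag{3.2}$$

The iteration is *well defined* if this equation has exactly one solution $Y=X^{(k+1)}$ for each $X=X^{(k)}$.

Equation (3.2) has a scalar counterpart. Introduce the rational functions

$$f_X(z)=1-q^T(\Delta-zI)^{-1}u_X,\qquad g_X(z)=1-v_X^T(D+zI)^{-1}\widetilde q,$$

and put $\varphi=f_0+g_0-1$, where the subscript $0$ is the zero matrix. In particular, $\varphi(0)=1-\sigma-\tau$.

**Lemma 3.1.** *If $X$ and $Y$ satisfy (3.2), then*

$$f_Yg_X+f_Xg_Y-f_Xg_X=\varphi. \tag{3.3}$$

*Proof.* Multiply (3.2) by $q^T(\Delta-zI)^{-1}$ on the left and by $(D+zI)^{-1}\widetilde q$ on the right. Since $\Delta Y+YD=(\Delta-zI)Y+Y(D+zI)$, the result is

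$$(g_0-g_Y)+(f_0-f_Y)=(1-f_Y)(1-g_X)+(1-f_X)(1-g_Y)-(1-f_X)(1-g_X).$$

Expanding gives (3.3). □

**Proposition 3.2.** *Under (2.2), Newton's iteration from $X^{(0)}=0$ is well defined, and each iterate $X$ satisfies*

$$f_X(z)\neq0\quad(\operatorname{Re}z\leqslant0),\qquad\quad g_X(z)\ne0\quad(\operatorname{Re}z\geqslant0). \tag{3.4}$$

*Proof.* We show by induction that the iterates satisfy

$$X\geqslant0,\qquad\mathcal R(X)\geqslant0,\qquad f_X(0)>0,\qquad g_X(0)>0. \tag{3.5}$$

For $X=0$, the last three quantities are $B$, $1-\sigma$ and $1-\tau$, so (3.5) holds.

Let $X$ satisfy (3.5). If $\operatorname{Re}z\leqslant0$, then $|\delta_i-z|\geqslant\delta_i$, and so $|1-f_X(z)|\leqslant1-f_X(0)<1$. The same estimate applies to $g_X$ for $\operatorname{Re}z\geqslant0$. This gives (3.4). Moreover,

$$\begin{aligned}\det(\Delta-u_Xq^T-zI)&=f_X(z)\det(\Delta-zI),\\ \det(D-\widetilde qv_X^T+zI)&=g_X(z)\det(D+zI),\end{aligned}$$

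so the eigenvalues of the two Z-matrices in (3.1) have positive real parts. By Lemma 2.2, the increment $W$ exists, is unique and is nonnegative. Hence $Y\geqslant0$ and $\mathcal R(Y)=WCW\geqslant0$.

For the two remaining inequalities, evaluate all functions at $z=0$. The numbers

$$f_X-f_Y=\sum_{i,j}\frac{q_iW_{ij}\widetilde q_j}{\delta_i},\qquad g_X-g_Y=\sum_{i,j}\frac{q_iW_{ij}\widetilde q_j}{d_j}$$

are either both zero or both positive. In the first case, $f_Y=f_X>0$ and $g_Y=g_X>0$. In the second, (3.3) and $\varphi(0)\geqslant0$ give

$$f_Yg_X=\varphi+f_X(g_X-g_Y)>0,\qquad f_Xg_Y=\varphi+g_X(f_X-f_Y)>0.$$

Thus $Y$ satisfies (3.5). □

## 4. Lu's iteration

A step of Lu's iteration [10], in the form of [3, (5.1)], takes a pair of vectors $(u,v)$ to the solution $(x,y)$ of

$$\begin{bmatrix}I-G&-H\\-K&I-L\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}\widetilde e-Hv\\ e-Ku\end{bmatrix}, \tag{4.1}$$

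where $G$ and $L$ are diagonal and

$$G_{ii}=\sum_j\frac{v_j\widetilde q_j}{\delta_i+d_j},\quad H_{ij}=\frac{u_i\widetilde q_j}{\delta_i+d_j},\quad K_{ji}=\frac{v_jq_i}{\delta_i+d_j},\quad L_{jj}=\sum_i\frac{u_iq_i}{\delta_i+d_j}.$$

The iterates $(\widehat u^{(k)},\widehat v^{(k)})$ start from $\widehat u^{(-1)}=\widehat v^{(-1)}=0$. The iteration is well defined if the matrix in (4.1) is nonsingular at every step.

**Lemma 4.1.** *Suppose that $\delta_i+d_j\ne0$ for all $i,j$. Let $X$ be any $n\times n$ matrix, and let $(u,v)=(u_X,v_X)$. Then $Y\mapsto(u_Y,v_Y)$ is a bijection from the solutions of Newton's equation (3.2) onto the solutions of Lu's equation (4.1).*

*Proof.* Consider the following linear system in the unknowns $Y,x,y$:

$$Y_{ij}=\frac{x_iv_j+u_iy_j-u_iv_j}{\delta_i+d_j}\qquad(1\leqslant i,j\leqslant n), \tag{4.2}$$

$$x=Y\widetilde q+\widetilde e,\qquad y=Y^Tq+e. \tag{4.3}$$

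Eliminating $x$ and $y$, by substituting (4.3) into (4.2), leaves (3.2). Eliminating $Y$, by substituting (4.2) into (4.3), leaves

$$x=Gx+H(y-v)+\widetilde e,\qquad y=K(x-u)+Ly+e, \tag{4.4}$$

which is (4.1). So a solution of either equation extends uniquely to a solution $(Y,x,y)$ of the whole system, and (4.3) says that $(x,y)=(u_Y,v_Y)$. □

**Theorem 4.2** (Bini, Iannazzo and Poloni [3, Theorem 5.1]). *Assume (M), or merely (2.2). Then Newton's iteration from $X^{(0)}=0$ and Lu's iteration are both well defined, and*

$$\widehat u^{(k)}=X^{(k)}\widetilde q+\widetilde e,\qquad\widehat v^{(k)}=X^{(k)T}q+e\qquad\text{for all }k\geqslant0.$$

*Proof.* By Lemma 2.1 we may assume (2.2). For $u=v=0$, the matrices $G,H,K,L$ vanish, so $(\widehat u^{(0)},\widehat v^{(0)})=(\widetilde e,e)$, as required.

Suppose the formulas hold for $k$. By Proposition 3.2, Newton's equation at $X^{(k)}$ has exactly one solution, $X^{(k+1)}$. By Lemma 4.1, the square system (4.1) has exactly one solution, namely the generators of $X^{(k+1)}$. Its matrix is therefore nonsingular, and the formulas hold for $k+1$. □

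Signs were used only to exclude breakdown. For any data (1.2) with all $\delta_i+d_j\neq0$, and any starting matrix, the same induction applies to Lu's iteration started from the generators of that matrix. The two methods correspond for as long as either is defined, and if one breaks down, the other does so at the same step.

## 5. Fast computation of a step

After clearing denominators, (3.3) becomes a Bézout equation, which can be solved quickly. In this section an op is an exact arithmetic operation or a test for zero. We need the following operations on polynomials of degree $O(n)$:

1. multiplication, and division with remainder;
2. expansion of $\prod_i(z-z_i)$ and of $\sum_ic_i\prod_{j\ne i}(z-z_j)$, given $n$ pairs $(c_i,z_i)$;
3. evaluation at $n$ points;
4. inversion of a polynomial modulo another that is coprime to it.

Each costs $O(n^2)$ ops by the schoolbook methods, the last by the extended Euclidean algorithm. Each costs $O(n\log^2n)$ ops by the fast methods based on FFT multiplication, with the roots of unity regarded as given [4, Chapters 8–11].

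**Theorem 5.1.** *Assume (M), or merely (2.2). In exact arithmetic, each step of Newton's iteration from $X^{(0)}=0$, and each step of Lu's iteration, can be performed in $O(n^2)$ ops. With the FFT, each step of Lu's iteration can be performed in $O(n\log^2n)$ ops.*

*Proof.* Let $X=X^{(k)}$ and $Y=X^{(k+1)}$ have generators $(u,v)$ and $(x,y)$. By Theorem 4.2, Lu's step consists in computing $(x,y)$ from $(u,v)$. Define the polynomials

$$p=\prod_i(\delta_i-z),\qquad r=\prod_j(d_j+z),\qquad P=pf_X,\qquad Q=rg_X,\qquad\chi=pr\varphi.$$

Their coefficients are obtained from $u$, $v$ and the data by operations 1 and 2. Both $P$ and $Q$ have degree $n$. By (3.4), the zeros of $P$ lie in $\operatorname{Re}z>0$ and those of $Q$ lie in $\operatorname{Re}z<0$. Hence $P$ and $Q$ are coprime.

The unknown polynomials $S=p\,(f_Y-f_X)$ and $T=r\,(g_Y-g_X)$ have degree less than $n$. Multiplying (3.3) by $pr$ gives

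$$SQ+TP+PQ=\chi.$$

Therefore

$$S=\chi Q^{-1}\bmod P,\qquad T=\chi P^{-1}\bmod Q,$$

and these are computed by operations 1 and 4.

By the definitions of $G,H,K,L$, the rows of (4.4) read

$$g_X(\delta_i)\,x_i=\widetilde e_i-u_i\,(g_Y-g_X)(\delta_i),\qquad f_X(-d_j)\,y_j=e_j-v_j\,(f_Y-f_X)(-d_j).$$

Since $Q(\delta_i)\neq0$ and $P(-d_j)\ne0$, operation 3 now yields

$$x_i=\frac{\widetilde e_i\,r(\delta_i)-u_iT(\delta_i)}{Q(\delta_i)},\qquad y_j=\frac{e_j\,p(-d_j)-v_jS(-d_j)}{P(-d_j)}.$$

Lu's step has thus been carried out with a fixed number of operations 1–4 and $O(n)$ further ops. For Newton's step, forming $(u,v)$ from $X$ and recovering $Y$ from (4.2) take $O(n^2)$ additional ops. □

Unlike the elimination in [3, Algorithm 2], this procedure does not require the $d_i$ to be distinct.

## 6. Scope of the results

Conditions (2.2) also cover the shifted equation that [3, Section 6] uses in the critical case of the transport problem. Before the shift, one has $\Delta=D$, $0<d_1<\dots<d_n$, $e,q>0$ and $q^TD^{-1}e=1/2$. The shift takes

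$$\widetilde e=(I+\eta D^{-1})e,\qquad\widetilde q=(I-\eta D^{-1})q,\qquad0<\eta\leqslant d_1.$$

Then $\widetilde q\geqslant0$, $\sigma>0$ and $\sigma+\tau=1$. If $n\geqslant2$, then $\widetilde q\ne0$, so $\tau>0$ and (2.2) holds. Theorems 4.2 and 5.1 therefore apply, including at $\eta=d_1$, where $M$ is singular and reducible.

Convergence is not part of Theorem 4.2 and has not been reproved here. As in [3], the known convergence results for Newton's method [6] pass to Lu's iteration through that theorem.

In [3, Section 9] it is asked whether Lu's step can be effectively computed with a cost below $O(n^2)$. Theorem 5.1 gives such a cost in exact arithmetic only. Polynomial coefficients can be very sensitive to rounding, and no claim of numerical stability is made for the procedure of Section 5.
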